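# COMPLETING THE MAXIMUM LIKELIHOOD PARTITION OF A DENSE STOCHASTIC BLOCK MODEL FROM PARTIALLY REVEALED LABELS: THE SDP THRESHOLD IS $n^{-1/3}$

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study semidefinite programming (SDP) with partially revealed labels when those labels come from the maximum likelihood partition itself. The graph is a dense binary stochastic block model whose signal is too weak for exact recovery, or absent altogether. Each label of the optimal partition is erased with probability $\epsilon$. We show that the SDP restores all erased labels when $\epsilon\ll n^{-1/3}$, and that it is not tight when $\epsilon\gg n^{-1/3}\log^2 n$. In contrast with the planted problem, the SDP is far from the best efficient decoder: iterated majority voting restores the optimal partition with high probability for every $\epsilon=o(1)$.

***Index Terms***— Semidefinite Programming, Stochastic Block Model, Side Information, Maximum Likelihood, Erasures.

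## 1. INTRODUCTION

Many inference tasks on networks reduce to finding the best partition of a graph. This can be expensive, and sometimes part of the answer is already at hand, for example from a predictor or from a damaged copy of an earlier computation. This paper asks how much of an optimal partition must be known before convex optimization supplies the rest.

In the binary symmetric stochastic block model (SBM), nodes receive independent uniform labels. Edges appear with probability $p$ inside a community and $q$ across communities. Above the exact recovery threshold, the maximum likelihood (ML) partition is the planted one [1], and an SDP finds it [2]. Saad and Nosratinia [3] determined how this threshold moves when the planted labels are also observed through an erasure channel. Esmaeili, Saad and Nosratinia [4] showed that one extra linear constraint lets the SDP attain the new threshold.

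Those guarantees rest on a strong planted signal. Tightness of SDP when ML differs from the planted solution was raised in [5]. Coja-Oghlan [6] computes an optimal bisection when $n(p-q)\ge C\sqrt{np\log(np)}$, which still requires a diverging signal-to-noise ratio in dense graphs. Randomly revealed labels of an optimal cut were studied by Cohen-Addad et al. [7], who use an SDP to obtain approximation ratios on arbitrary graphs. We know of no earlier threshold for completing an optimum exactly when the signal-to-noise ratio is bounded.

We give the SDP of [4] labels of the ML partition. We take $p,q=\frac12(1\pm\gamma/\sqrt n)$ with $\gamma\ge0$ fixed, so $\gamma=0$ is the Erdős–Rényi graph. When $\log\epsilon=-(\beta+o(1))\log n$, the following hold with high probability:

- If $\beta>1/3$, the ML partition is the unique solution of the SDP.
- If $\beta<1/3$, no partition solves the SDP.
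- If $\beta>0$, or more generally $\epsilon\to0$, then $\lceil\log n\rceil$ rounds of majority voting return the ML partition.

The exponent has a short explanation. At the optimum, about $t^2$ nodes can be moved individually at cost at most $t$, so the cheapest erased node costs about $\epsilon^{-1/2}$. The relaxation gains about $\epsilon\sqrt n$ by letting the other erased nodes respond fractionally. These quantities meet at $\epsilon=n^{-1/3}$.

The $t^2$ law is the *linear pseudogap* predicted for spin glasses. The heuristic for its upper bound is due to Palmer and Pond [8] and Anderson [9]. Yan et al. [10] observed that it must account for frustration among the cheap nodes. We need both bounds for unweighted graphs at $t\approx n^{1/6}$. We know of no published proof, and we derive them by the switching method for random graphs (see [11]).

*Notation:* $\mathbf I$ and $\mathbf J$ are the identity and all-one matrices, $\|M\|$ is the spectral norm, and $M_T$ is the principal submatrix on $T$. We write $\ell=\log n$ and take $n$ large. Positive constants $c,C$ depend only on $\gamma$ and may change between occurrences. "W.h.p." means with probability $1-o(1)$.

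## 2. COMPLETION VIA SDP

Let $\sigma$ be the planted labels, let $G$ be the adjacency matrix, and put $A=2G-\mathbf J+\mathbf I$. Since $p+q=1$,
$$\log\mathbb P(G|X)=\tfrac14\log(p/q)\,X^TAX+\text{const}.$$
Let $X^*$ be the lexicographically first maximizer of $X^TAX$ over $\{\pm1\}^n$, and let $Z^*=X^*X^{*T}$. We use the same definition when $\gamma=0$.

Each node belongs to the erased set $U$ with probability $\epsilon$, independently of everything else. The side information $Y$ equals $0$ on $U$ and agrees with $X^*$ elsewhere. With $W=YY^T$, the relaxation is
$$\begin{aligned}\max_Z\ &\langle Z,A\rangle\\ \text{subject to }\ &Z\succeq0,\quad Z_{ii}=1\ \ (i\in[n]),\quad \langle Z,W\rangle=(Y^TY)^2.\end{aligned}\tag{1}$$
This is the program of [4] with the balance constraint moved into the objective, as the likelihood for independent labels dictates.

**Theorem 1.** *If $\epsilon=o(n^{-1/3})$, then w.h.p. $Z^*$ is the unique solution of (1).*

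The proof occupies this section. Define $B_{ij}=A_{ij}x_i^*x_j^*$ and $B(S,T)=\sum_{i\in S,j\in T}B_{ij}$. The *margin* of node $i$ is $d_i=B(i,[n])$. Put
$$d(S)=\sum_{i\in S}d_i,\qquad \Gamma(S)=B(S,S),\qquad Q(S)=B(S,S^c)=d(S)-\Gamma(S).$$
Flipping the labels in $S$ lowers $X^{*T}AX^*$ by $4Q(S)$, so $Q(S)\ge0$ and $d_i\ge0$. For $j\notin S$,
$$Q(S\cup j)=Q(S)+d_j-2B(j,S).\tag{2}$$
Let $N(t)=|\{i:d_i\le t\}|$, and let $d_{(1)}\le d_{(2)}\le\cdots$ be the ordered margins. Put $D=\operatorname{diag}(d_i)$ and $L=D-B$. We begin with a form of the certificate used in [2, 4].

**Lemma 1.** *If $L_U\succ0$, then $Z^*$ is the unique solution of (1). If $L_U$ has a negative eigenvalue, then the value of (1) exceeds $X^{*T}AX^*$.*

*Proof.* The feasible matrices are $Z_{ij}=x_i^*x_j^*\langle w_i,w_j\rangle$, where the $w_i$ are unit vectors that equal a common vector $w_0$ outside $U$. Since $L\mathbf 1=0$,
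$$\langle Z^*-Z,A\rangle=\sum_{i,j\in U}L_{ij}\langle w_i-w_0,w_j-w_0\rangle.$$
This gives the first claim. If $z$ is supported on $U$ and $z^TLz<0$, take $w_i=(\cos\theta z_i,\sin\theta z_i)$. The right side is then $\theta^2z^TLz+O(\theta^4)$, which is negative for small $\theta\neq0$. ∎

Given $\sigma$, the entries of $A$ above the diagonal are independent and bounded, with means $\pm\gamma/\sqrt n$. Hence $\mathbb P(\|A_T\|>C(\sqrt{|T|}+u))\le4e^{-u^2}$ for each fixed $T$ [12, Sec. 4.4]. By a union bound, for any fixed set $V$ of size $m$, with probability $1-O(m^{-10})$,
$$\|B_T\|=\|A_T\|\le C\sqrt{|T|\log(em/|T|)}\quad\text{for all nonempty }T\subseteq V.\tag{3}$$

**Lemma 2.** *The following event $\mathcal G$, which depends only on $B$, has probability $1-O(n^{-10})$. The bound (3) holds for $V=[n]$, $|\sum_vB_{iv}B_{jv}|\le n/10$ for all $i\ne j$, and*
$$Q(S)\ge d_i-C\sqrt{|S|\ell}\quad\text{whenever }i\in S.\tag{4}$$
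*In particular, on $\mathcal G$ we have $\|B\|\le C\sqrt n$ and, taking $S=[n]$, $\max_id_i\le C\sqrt{n\ell}$.*

*Proof.* The second condition follows from Hoeffding's inequality, because $|\sum_vB_{iv}B_{jv}|=|\sum_vA_{iv}A_{jv}|$.

For (4), fix $i\ne j$, a size $s$ and a sign $\omega$. Condition on $\sigma$, on the entries involving neither $i$ nor $j$, and on the sums $A_{iv}+\omega A_{jv}$ for $v\ne i,j$. These data determine the first maximizer $\bar X$ among vectors with $x_ix_j=\omega$. The variables
$$\zeta_v=\bar x_i\bar x_v(A_{iv}-\omega A_{jv})$$
are conditionally independent. Each is either identically zero, or equals $\pm2$ with probabilities $\frac12+O(n^{-1/2})$. Define $\bar Q$ like $Q$, using $\bar X$ and deleting nodes $i,j$. Let
$$F(\zeta)=\max\Big\{\sum_{v\in T}\zeta_v-\bar Q(T):\ T\subseteq[n]\setminus\{i,j\},\ |T|\le s\Big\}.$$

The function $F$ is convex and $\sqrt s$-Lipschitz. Talagrand's inequality [13] bounds the probability of a deviation $u$ from its median by $4e^{-cu^2/s}$. For unbiased signs, $\zeta$ and $-\zeta$ have the same law, so
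$$|F(\zeta)-F(-\zeta)|\le C\sqrt{s\ell}$$
except with probability $n^{-30}$. The likelihood ratio of the actual signs to unbiased signs has second moment $(1+O(1/n))^n\le C$. By Cauchy–Schwarz and a union bound, the displayed estimate holds for all $i,j,s,\omega$ with probability $1-O(n^{-12})$.

Take $\omega=x_i^*x_j^*$, so that $\bar X=X^*$. By (2),
$$F(\zeta)=\max_T\,[d_i-Q(T\cup i)],\qquad F(-\zeta)=\max_T\,[d_j-Q(T\cup j)]\le d_j.$$
Thus $Q(S\setminus j)\ge d_i-d_j-C\sqrt{|S|\ell}$ for all distinct $i,j\in S$.

Inequality (4) is trivial for $|S|=1$. Otherwise, since $\sum_{j\in S}|B(j,S)|\le|S|\|B_S\|$, some $j\in S\setminus i$ has $B(j,S)\le2\|B_S\|$. For this $j$, (2) and (3) give (4). ∎

Let $\rho$ be the law of $B$. We regard events as sets of matrices in its support. A move $B\to B'$ is *safe* if it changes the signs of at most three unordered pairs and $Q_{B'}(S)\ge\min\{Q_B(S),1\}$ for every $S$. Raising an entry from $-1$ to $1$ is always safe.

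**Lemma 3.** *A safe move satisfies $\rho(B)\le(1+C/\sqrt n)\rho(B')$. Consequently, if a Markov kernel $\kappa$ from $\mathcal E$ to $\mathcal E'$ uses only safe moves and has column sums $\sum_{B\in\mathcal E}\kappa(B,B')\le\theta$, then*
$$\mathbb P(\mathcal E)\le(1+C/\sqrt n)\,\theta\,\mathbb P(\mathcal E').$$

*Proof.* The number $\rho(B)$ is the sum of $\mathbb P(A=(B_{ij}x_ix_j)_{ij})$ over those $X$ that are the first maximizer for that matrix. A safe move keeps such an $X$ optimal and creates no new maximizer. It changes each probability by a factor of at most $(p/q)^3$. For the last claim, sum $\rho(B)\kappa(B,B')$ over both arguments. ∎

**Lemma 4.** *There is a constant $\lambda_0$ such that, for $\lambda\ge\lambda_0$ and any fixed set $R$ with $|R|\le k\le n$, each of the following events has probability at most $e^{-c\lambda^2k}\,\mathbb P(d(R)\le2\lambda k^{3/2})$:*

*(a) $\{d(R)\le\lambda k^{3/2},\ \Gamma(R)\le-\lambda k^{3/2}/100\}$;*

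*(b) $\mathcal G\cap\{d(R)\le\lambda k^{3/2},\ \Gamma(R)\ge\lambda k^{3/2}/100\}$, provided $k\le n/100$.*

*Proof.* Starting from the event, we make $m=\lfloor\lambda k^{3/2}/800\rfloor$ moves, each reducing $|\Gamma(R)|$ by $4$. Let $n_\pm$ count the pairs inside $R$ of each sign. Throughout the process,
$$|n_+-n_-|=|\Gamma(R)|/2\ge\lambda k^{3/2}/400.$$
Each move will raise $d(R)$ by at most $4$, so $d(R)\le2\lambda k^{3/2}$ at the end. We apply Lemma 3 between the successive sets of reachable matrices. As $k\le n$ and $\lambda_0$ is large, it suffices to bound each column sum by $1-c\lambda/\sqrt k$. Column sums below are evaluated at the new matrix.

(a) Raise a uniformly chosen negative pair inside $R$. The column sum is at most $n_+/(n_-+1)\le1-c\lambda/\sqrt k$.

(b) Choose a uniform positive pair $\{i,j\}\subseteq R$, then a uniform $v\notin R$ with $B_{iv}=B_{jv}=-1$. Reverse all three signs. This is safe, because a cut separating $i$ from $j$ also separates $v$ from one of them. Margins in $R$ do not change.

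Let $a_{ij}^\pm$ count the $v\notin R$ with $B_{iv}=B_{jv}=\pm1$, and let $b_i=B(i,R^c)$. Then $a_{ij}^+-a_{ij}^-=(b_i+b_j)/2$. Each node of $R$ takes part in at most $k$ moves. Since we started in $\mathcal G$, we always have
$$a_{ij}^++a_{ij}^-\ge0.4n,\qquad |b_i|\le d_i+k\le n/50,$$
and hence $a_{ij}^-\ge n/6$. The starting matrix satisfies $\lambda k^{3/2}\le100\,\Gamma(R)\le Ck\sqrt n$, so throughout
$$\sum_{i\in R}|b_i|\le d(R)+Ck\sqrt n+4m\le Ck\sqrt n.$$
The column sum is therefore at most
$$\frac1{n_++1}\sum_{\{i,j\}\subseteq R:\,B_{ij}=-1}\frac{a_{ij}^+}{a_{ij}^-+1}\le\frac{n_-+Ck^2/\sqrt n}{n_+}\le1-\frac{c\lambda}{\sqrt k}.\qquad∎$$

**Lemma 5.** *There are constants $K,\lambda_1$ with the following properties.*

*(a) $\mathbb P(N(t)\ge k)\le e^{-k}$ for all $t\ge1$ and integers $k\ge Kt^2$.*

*(b) For $\lambda\ge\lambda_1$ and $k_0\ge1$, with probability at least $1-Ce^{-\lambda k_0}-\mathbb P(\mathcal G^c)$,*
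$$|\Gamma(R)|\le\max\{d(R)/50,\ \lambda|R|^{3/2}\}\quad\text{for all }|R|\ge k_0.\tag{5}$$

*Proof.* We first record a counting bound. Let $\lambda\ge1$ and $u=2\lambda\sqrt k$. Let $M$ count the sets with $|R|\le k$ and $d(R)\le ku$. With $\Phi=\sum_ie^{-d_i/u}$,
$$M\le e^k\sum_{r\le k}\frac{\Phi^r}{r!}\le e^{2k}(1+\Phi/k)^k,\qquad \Phi\le\sum_{j\ge1}e^{1-j}N(ju).$$
If (a) holds for all $t\ge u$, then $(\mathbb EN(t)^k)^{1/k}\le Kt^2+k$ for those $t$. Minkowski's inequality then gives, with $C$ independent of $K$,
$$\mathbb EM\le(CK\lambda^2)^k.\tag{6}$$

(a) The claim is trivial when $k>n$, and hence whenever $Kt^2>n$. By downward induction, assume it for all arguments at least $2t$. Suppose $k$ nodes have margin at most $t$. Split them into sets $T_1,T_2$ with $|T_1|=\lceil k/2\rceil$. Put $\theta=(32t)^2/k$, which is at most $1/2$ for large $K$.

Let $\xi$ have independent Bernoulli$(\theta)$ coordinates on $T_1$ and vanish elsewhere. Define
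$$\bar\xi=\xi-\theta\mathbf 1_{T_1},\qquad R=T_1\cup\{i\in T_2:(B\bar\xi)_i>0\},\qquad z=\bar\xi+\theta\mathbf 1_R\in[0,1]^n.$$
Averaging $Q\ge0$ over a random set with independent inclusion probabilities $z_i$ gives $\sum_id_iz_i\ge z^TBz$. Averaging next over $\xi$ gives
$$\theta kt\ge\theta\sum_{i\in T_2}\mathbb E_\xi|(B\bar\xi)_i|+\theta^2\,\mathbb E_\xi\Gamma(R).$$

For $i\in T_2$, the variable $(B\bar\xi)_i$ is centered, with variance $\nu\ge\theta k/4$ and fourth moment at most $7\nu^2$. By Hölder's inequality its absolute mean is at least $\sqrt{\nu/7}$. The sum over $T_2$ is thus at least $k\sqrt{\theta k}/16=2kt$. Consequently some $R$ satisfies
$$\Gamma(R)\le-kt/\theta=-\lambda k^{3/2},\qquad\text{where }\lambda=\frac{\sqrt k}{1024t}\ge\frac{\sqrt K}{1024}.$$
For large $K$ we also have $\lambda\ge\lambda_0$, $d(R)\le kt\le\lambda k^{3/2}$ and $2\lambda\sqrt k\ge2t$. Summing Lemma 4(a) over $R$ and using (6),
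$$\mathbb P(N(t)\ge k)\le(CK\lambda^2e^{-c\lambda^2})^k\le e^{-k},$$
once $K$ is large enough.

(b) On $\mathcal G$, (5) holds for $|R|>n/100$, because $|\Gamma(R)|\le|R|\|B\|$. Suppose $R$ violates (5) and $k=|R|\le n/100$. Let $\lambda'$ be the largest number $2^j\lambda$, $j\ge0$, with $\lambda'k^{3/2}/100\le|\Gamma(R)|$. Then $d(R)\le\lambda'k^{3/2}$. By Lemma 4 and (6), the probability that $\mathcal G$ holds and such an $R$ exists, for given $j$ and $k$, is at most
$$2(CK\lambda'^2e^{-c\lambda'^2})^k\le e^{-\lambda'k}.$$
Sum over $j\ge0$ and $k\ge k_0$. ∎

**Lemma 6.** *Let $0<\alpha\le1/K$. With probability at least $1-\epsilon/\alpha-2e^{-1/\alpha}$, we have $|U|\le\alpha n$, and for every $r\le|U|$ the $r$-th smallest margin in $U$ is at least $\sqrt{r/(K\alpha)}$.*

*Proof.* By Lemma 5(a), $d_{(k)}\ge\sqrt{k/K}$ for all $k\ge1/\alpha$, except with probability $2e^{-1/\alpha}$. List the nodes by margin, breaking ties by index. The running averages of their erasure indicators form a reverse martingale with mean $\epsilon$. By Doob's inequality they all stay at most $\alpha$, except with probability $\epsilon/\alpha$. The $r$-th erased node then has rank at least $r/\alpha$. ∎

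*Proof of Theorem 1.* Positive definiteness passes to principal submatrices, so we may assume $\epsilon\ge n^{-1/2}$. Choose $\alpha$ with $\epsilon\ll\alpha\ll n^{-1/3}$. Since $U$ is independent of $A$, w.h.p. both the conclusion of Lemma 6 and (3) with $V=U$ hold.

Let $m=|U|$. Divide $U$ into blocks whose margin ranks within $U$ lie in $[2^a,2^{a+1})$. Summing the norms of the corresponding matrix blocks,
$$\|D_U^{-1/2}B_UD_U^{-1/2}\|\le C\sqrt\alpha\sum_{0\le a\le b\le\log_2m}2^{(b-a)/4}\sqrt{\log(em/2^b)}\le C\sqrt\alpha\,m^{1/4}.$$
This is at most $C(\alpha^3n)^{1/4}=o(1)$. Hence $L_U\succ0$, and Lemma 1 applies. ∎

## 3. CONVERSE

**Theorem 2.** *If $\epsilon n^{1/3}/\log^2n\to\infty$, then w.h.p. the value of (1) exceeds $\max_{X\in\{\pm1\}^n}X^TAX$.*

The main task is to show that small margins do occur.

**Lemma 7.** *W.h.p., $N(u)\ge cu^2/\ell^6$ for all $u\in[\ell^5,\sqrt n]$.*

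*Proof.* Let $\mathcal H$ be the event that $\mathcal G$ holds, that $d_{(k)}\ge\sqrt{k/K}$ for all $k\ge\ell$, and that (5) holds with $\lambda=\lambda_1$ and $k_0=\ell$. It holds w.h.p. There is a constant $C_1\ge2$ such that on $\mathcal H$,
$$|S|=s\ge\ell,\ \ Q(S)\le s^{3/2}\ \Longrightarrow\ \text{at least }s/2\text{ nodes of }S\text{ have margin}\le C_1\sqrt s.\tag{7}$$
Indeed, $d(S)=Q(S)+\Gamma(S)$ and (5) give $d(S)\le Cs^{3/2}$.

Put $c_0=1/(8C_1^2)$. Call a power of two $t$ *rich* if $N(t)\ge c_0t^2$. For $S$ as in (7), the power of two in $[C_1\sqrt s,2C_1\sqrt s)$ is rich. Taking $S=[n]$ shows that the power of two $t_{\max}\in[C_1\sqrt n,2C_1\sqrt n)$ is rich.

For a power of two $t\in[\ell^5,t_{\max}]$, let $\mathcal E$ be the event that $\mathcal H$ holds, $t$ is rich, and no power of two in $[t/\ell^3,t/2]$ is rich. We will prove
$$\mathbb P(\mathcal E)\le C/\ell^2.\tag{8}$$
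Then w.h.p. none of these $O(\ell)$ events occurs. Given $u$, apply this to the smallest rich $t>u$. It yields a rich $t'\in[u/\ell^3,u]$, which proves the lemma.

Put $s_0=(t/\ell^3)^2$. Call $S$ *cheap* if $s_0\le|S|\le n/2$ and $Q(S)\le2t$. Since $s_0\ge\ell$ and $2t\le s_0^{3/2}$, (7) applies to cheap sets. The rich scale that it produces is at least $t/\ell^3$, so on $\mathcal E$ it is at least $t$. Thus, on $\mathcal E$,
$$\text{every cheap set }S\text{ satisfies }t\le2C_1\sqrt{|S|}.\tag{9}$$

*Step 1: removing the cheap sets.* Let $f(u)=(t+u)^{-2}$. On $\mathcal H$ we have $t+d_{(k)}\ge c\sqrt{t^2+k}$ for every $k$. Hence
$$\sum_jf(d_j)\le\Lambda:=C\log(2+n/t^2),\qquad\sum_j(t+d_j)^{-3}\le C/t.$$
Both bounds persist when entries are raised.

Define a kernel $\kappa$ as follows. Select each ordered pair $(j,v)$, $v\ne j$, with probability $f(d_j)/(n\Lambda)$, and set $B_{jv}=B_{vj}=1$. With the remaining probability do nothing. Starting from $\mathcal E$, run $m=\lceil C_2t\Lambda\rceil$ steps, where the constant $C_2$ is chosen below. Note that $m=O(\min\{\sqrt n,t\ell\})=o(t^2)$.

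Let $n_j^\pm$ count the entries of each sign in row $j$, so that $n_j^+-n_j^-=d_j$. The column sum at a reachable matrix $B$ is at most
$$1+\frac1{n\Lambda}\sum_j\big[n_j^+f(d_j-2)-n_j^-f(d_j)\big]\le1+\frac C{t\Lambda}.\tag{10}$$
Here we used $f(u-2)-f(u)\le C(t+u)^{-3}$ and $uf(u)\le1/t$. Therefore
$$h(B'):=\sum_{B_0\in\mathcal E}\kappa^m(B_0,B')=O(1).$$

Suppose $B'$ has a cheap set $S$ of size $s$. Let $B$ lie on an $m$-step path from some $B_0\in\mathcal E$ to $B'$. Then $S$ is cheap for $B_0$, and $m=o(s)$ by (9). By (7), there is a set $S_1\subseteq S$ of at least $s/3$ nodes whose rows agree in $B$ and $B_0$ and whose margins are at most $C_1\sqrt s$. By (9), $f(d_j-2)\ge c/s$ on $S_1$. Since $\|B_0\|\le C\sqrt n$, at least $|S_1|n/5$ pairs between $S_1$ and $S^c$ are positive.

So the terms of (10) that correspond to raising a pair across the cut $S$ total at least $c/\Lambda$. For those predecessors, $Q(S)$ is smaller by $2$. It follows that
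$$\sum_{\tilde B}\kappa(\tilde B,B)\,e^{Q_{\tilde B}(S)}\le(1-c_1/\Lambda)\,e^{Q_B(S)},$$
with $c_1>0$ independent of $C_2$. Iterate backwards from $B'$ and use $Q_{B_0}(S)\ge0$. Choosing $C_2=3/c_1$ gives
$$h(B')\le e^{2t-c_1m/\Lambda}\le e^{-t}.$$

Let $\mathcal E'$ consist of the matrices reachable in $m$ steps that have no cheap set. Lemma 3 and $m=O(\sqrt n)$ give
$$\mathbb P(\mathcal E)\le C\sum_{B'}\rho(B')h(B')\le C\big(\mathbb P(\mathcal E')+e^{-t}\big).\tag{11}$$
Every matrix in $\mathcal E'$ satisfies
$$\|B\|\le C\sqrt n,\qquad N(t/2)\le c_0t^2/4\le n/8,\qquad N(t)\ge c_0t^2-2m\ge3c_0t^2/4.$$

*Step 2: lowering one margin.* For each matrix in $\mathcal E'$, at least half of the even integers $\tau\in[t/4,t/2]$ satisfy $N(\tau)-N(\tau-2)\le Ct$. We can thus fix $\tau$ so that this holds on a subset $\mathcal E''$ with $\mathbb P(\mathcal E'')\ge\mathbb P(\mathcal E')/2$.

Let $V_\tau=\{v:d_v\le\tau\}$. Call $i$ *eligible* if $d_i\in(t/2,t]$ and $|B(i,V_\tau)|\le C_3\sqrt n$. We have
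$$\sum_iB(i,V_\tau)^2\le\|B\|^2N(\tau)\le Cnt^2.$$
So for a large constant $C_3$, each matrix in $\mathcal E''$ has at least $c_0t^2/4$ eligible nodes.

Put $r=\lfloor t/\ell^2\rfloor$. For a node $i$ and an integer $0\le j\le t/(2r)$, define
$$\mathcal F_0=\{B\in\mathcal E'':\ i\text{ is eligible},\ d_i-2jr\in[r,3r)\}.$$
A move picks a uniform node $v\ne i$ with $d_v>\tau$ and $B_{iv}=1$, and lowers that entry. For $a<jr$, let $\mathcal F_{a+1}$ consist of all results of one move from $\mathcal F_a\cap\mathcal G$.

These moves are safe. By symmetry of $Q$, it suffices to consider $|S|\le n/2$.

- If $|S|\ge s_0$, then $Q(S)$ starts above $2t$ and falls by at most $2jr\le t$ in total.
- If $|S|<s_0$ and $Q(S)$ changes, then $S$ contains $i$ or $v$. Both have margin at least $r$. By (4), $Q(S)\ge r-Ct\ell^{-5/2}\ge3$ before the move.

To bound the column sums, put
$$\nu^+=|\{v:d_v>\tau,\ B_{iv}=1\}|,\qquad\nu^-=|\{v:d_v>\tau-2,\ B_{iv}=-1\}|.$$
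On $\mathcal F_0$, both equal $(n-N(\tau))/2+O(\sqrt n)$, by eligibility and the choice of $\tau$. Each move changes each of them by one, and there are $O(\sqrt n)$ moves. The column sums are thus at most $\nu^-/(\nu^++1)\le1+C/\sqrt n$. By Lemma 3,
$$\mathbb P(\mathcal F_a)\le\mathbb P(\mathcal G^c)+(1+C/\sqrt n)\,\mathbb P(\mathcal F_{a+1}).$$

On $\mathcal F_{jr}$ we have $d_i\le3r$. Hence $\mathbb P(\mathcal F_0)\le C(\mathbb P(d_i\le3r)+n^{-9})$. Sum over $i$ and over the $O(\ell^2)$ values of $j$. By Lemma 5(a),
$$\frac{c_0t^2}4\,\mathbb P(\mathcal E'')\le C\ell^2\big(\mathbb EN(3r)+1\big)\le C\ell^2r^2\le\frac{Ct^2}{\ell^2}.$$
Together with (11), this proves (8). ∎

*Proof of Theorem 2.* Let $V=\{j:d_j\le C_1\sqrt n\}$. On $\mathcal H$ we have $|V|\ge n/2$ and $\|L_V\|\le C_4\sqrt n$ for a constant $C_4\ge1$. Put $u=\epsilon\sqrt n/(5C_4)$. By Lemma 7, w.h.p.
$$\epsilon N(u)\ge c\epsilon^3n/\ell^6\to\infty.$$
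Since $U$ is independent of the graph, w.h.p. some $i\in U$ has $d_i\le u$, and $T=(U\cap V)\setminus i$ has at least $\epsilon n/4$ elements.

Let $\theta=1/(C_4\sqrt n)$. Define $z_i=1$, $z_j=\theta B_{ij}$ for $j\in T$, and $z_j=0$ elsewhere. Then
$$z^TLz\le d_i-2\theta|T|+\theta^2C_4\sqrt n\,|T|=d_i-\theta|T|\le u-\frac{\epsilon\sqrt n}{4C_4}<0.$$
Lemma 1 completes the proof. ∎

## 4. COMPLETION VIA MAJORITY VOTING

The exponent $1/3$ is a limitation of the relaxation, and a simpler decoder goes far past it. Fill the erased positions with arbitrary signs. In each round, simultaneously replace $x_i$ by the sign of $(AX)_i$ for all $i\in U$, breaking ties arbitrarily.

**Theorem 3.** *For every $\delta>0$ there is $\epsilon_0=\epsilon_0(\delta,\gamma)>0$ such that, for $\epsilon\le\epsilon_0$ and large $n$, the following holds with probability at least $1-\delta$. From every initialization, the iteration equals $X^*$ after $\lceil\log n\rceil$ rounds.*

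*Proof.* Choose $\lambda$ so that (5) holds with $k_0=1$ with probability at least $1-\delta/2$. Choose $\alpha\le1/K$ with $2e^{-1/\alpha}\le\delta/4$ and $\frac23(K\alpha)^{-1/2}\ge50\lambda$. Put $\epsilon_0=\alpha\delta/4$. By Lemma 6, with probability at least $1-\delta$, every $R\subseteq U$ satisfies both (5) and $d(R)\ge50\lambda|R|^{3/2}$. Hence $|\Gamma(R)|\le d(R)/50$.

Let $S,S'\subseteq U$ be the sets of wrong labels before and after a round. Each $i\in S'$ has $d_i-2B(i,S)\le0$. Therefore
$$\begin{aligned}d(S')\le2B(S',S)&=\Gamma(S\cup S')+\Gamma(S\cap S')-\Gamma(S\setminus S')-\Gamma(S'\setminus S)\\&\le\frac{d(S)+d(S')}{25}.\end{aligned}$$
Thus $d(S')\le d(S)/24$. Initially $d(S)\le n^2$, and every erased margin is at least $1$. No error remains after $\lceil\log n\rceil$ rounds. ∎

Theorems 1 and 2 leave a window of width $\log^2n$ in $\epsilon$. Theorem 2 concerns tightness of (1) and does not rule out recovery by rounding its solution. Edge densities other than $1/2$, and partitions constrained to be exactly balanced, are not covered here.
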